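\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bO}{\boldsymbol\Omega}
\newcommand{\bI}{\mathbf I}
\newcommand{\bX}{\mathbf X}
\newcommand{\1}{\mathbf 1}
\newcommand{\ud}{\underline\delta}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Estimation of High-Dimensional Signal-to-Noise Ratios\\ under an Unknown Sparse Precision Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

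\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the proportion of explained variation $\eta$ in a Gaussian linear model with $n$ observations and $p$ covariates, $n^{1+\varsigma}\le p\le n^2$. Verzelen and Gassiat proved that no consistent estimator exists if the covariance of the design is only known to be well conditioned. We prove that this remains true when the precision matrix is known to have at most $\sqrt n\log^3p$ non-zero off-diagonal entries per row, and that $\sqrt n$ is the critical order. For every row sparsity $s$, we determine the minimax risk up to logarithmic factors. It is a staircase in $s$, and plug-in estimation does not give the right rate beyond the first step. When $p\ge n^{3/2+\gamma}$, the risk is exactly of order $p/n^2+(s^2\log(p)/n)\wedge1$. In that range we also prove a conjecture of Verzelen and Gassiat: consistent estimation is already impossible for regression parameters with $n/\log p$ non-zero coordinates.
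\end{abstract}

\section{Introduction}

\subsection{Motivations}

How much of the variability of a response is accounted for by a large set of covariates? In genetics, this is the question of heritability. There, markers outnumber individuals, their effects need not be sparse, and their correlations are not known. A usual way of coping with unknown correlations is to assume a sparse graphical model for the covariates. Our aim is to find out what this assumption is worth.

We observe $Y=(y_i)\in\mathbb R^n$ and the $n\times p$ matrix $\bX$ with rows $\m x_i$, where
\begin{equation}\label{eq:model}
y_i=\m x_i\beta+\epsilon_i,\qquad \m x_i\sim\cN(0,\bS),\quad\epsilon_i\sim\cN(0,\sigma^2),\qquad i=1,\dots,n,
\end{equation}
and all the $\m x_i$ and $\epsilon_i$ are independent. None of $\beta$, $\sigma$, $\bS$ is known. The target is
\[
\eta:=\frac{\beta^T\bS\beta}{\Var(y_1)}=1-\frac{\sigma^2}{\Var(y_1)} .
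\]
Let $\Xi[M]$ be the set of symmetric matrices with spectrum in $[1/M,M]$. Let $\Xi[M,s]$ be the set of $\bS\in\Xi[M]$ such that each row of $\bO:=\bS^{-1}$ has at most $s$ non-zero off-diagonal entries. For positive integers $k\le p$ and $s$, define
\[
R^*(k,s):=\inf_{\widehat\eta}\ \sup_{|\beta|_0\le k,\ \sigma>0,\ \bS\in\Xi[M,s]}\E\big[(\widehat\eta-\eta)^2\big].
\]

Verzelen and Gassiat \cite{VG} treated the two ends of this scale. Their main result, Theorem~4.5, concerns unrestricted precision matrices: if $n^{1+\varsigma}/p\to0$ and $M$ is large enough, then $R^*(p,p)$ stays away from zero. At the other end, their Corollary~4.3 shows that a plug-in estimator attains the risk $p/n^2$, which is optimal for known $\bS$, when $s\lesssim\sqrt{p/(n\log p)}$ and the rows of $\bO$ have bounded $l_1$ norm. The precision matrices in their lower bound have no zero entry, so it gives no information on intermediate values of $s$.

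\subsection{Main results}

Our first result extends the impossibility theorem of \cite{VG} from $s=p$ down to $s=\sqrt n\log^3p$, for every $M>1$ (Corollary~\ref{cor:impossible}). As $M$ grows, the lower bound tends to $1/4$, the maximal risk of the constant estimator $1/2$. The order $\sqrt n$ cannot be lowered, since $\eta$ can be consistently estimated when $s=o(\sqrt{n/\log p})$ and $p=o(n^2)$.

This is the endpoint of a description of the risk for all $s$ (Theorem~\ref{thm:dense}). Up to logarithmic factors,
\[
R^*(p,s)\approx\min_{r\ge0}\Big\{\frac1n\Big(\frac pn\Big)^r+\Big(\frac{s^2}n\wedge1\Big)^r\Big\}.
\]
As a function of $s$, the risk thus alternates between plateaus and slopes; see Table~\ref{tab}. Inside the plateaus our bounds match up to constants. The rate is attained by polynomial-time estimators, and in probability it is attained without knowing $s$.

\begin{table}[h]
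\caption{Minimax risk for arbitrary $\beta$. Logarithmic factors are omitted and all risks are to be truncated at one.}\label{tab}
\medskip\centering
\begin{tabular}{|c||c|c|}\hline
{\sc Row sparsity of $\bO$}&{\sc Minimax risk}&{\sc Procedure \eqref{eq:est}}\\\hline\hline
$s\le(p/n)^{1/2}$&$p/n^2$&$\widehat\eta_1$\\\hline
$(p/n)^{1/2}\le s\le p/n$&$s^2/n$&$\widehat\eta_1$\\\hline
$p/n\le s\le p^{1/2}n^{-1/4}$&$p^2/n^3$&$\widehat\eta_2$\\\hline
$p^{1/2}n^{-1/4}\le s\le p^{3/4}n^{-1/2}$&$s^4/n^2$&$\widehat\eta_2$\\\hline
$\vdots$&$\vdots$&$\vdots$\\\hline
$s\ge n^{1/2}$&$1$&none is consistent\\\hline
\end{tabular}
\end{table}

A second lower bound (Theorem~\ref{thm:sharp}) removes the logarithmic gap on the first slope and allows $\beta$ to be sparse. It has three consequences (Corollary~\ref{cor:sharp}). The sparsity condition of \cite[Corollary 4.3]{VG} is necessary for the risk $p/n^2$. When $p\ge n^{3/2+\gamma}$, the order of $R^*(p,s)$ is determined for all $s$. In the same range, consistent estimation is impossible for $k\ge n/\log p$, as conjectured in \cite[Remark 4.5]{VG}, and this holds as soon as $s\ge\sqrt n$.

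\subsection{Related work}

For known $\bS$, the risk $p/n^2$ was obtained by Dicker \cite{Dicker} and shown to be optimal in \cite{VG}. Both papers also study plug-in versions of their estimators.

Kong and Valiant \cite{KV} sharpened Theorem~4.5 of \cite{VG}. Using polynomial approximation, they showed that about $p^{1-1/\log(1/\varepsilon)}$ observations are necessary and sufficient for a fixed accuracy $\varepsilon$ when $\bS$ is well conditioned. For $p$ proportional to $n$, Chen, Liu and Mukherjee \cite{CLM} use related moment estimators, and Lu \cite{Lu} found the minimax exponent for linear functionals of $\beta$. The lower bounds in \cite{KV,Lu} are for classes of covariance matrices defined by their spectrum alone, and they do not apply to $\Xi[M,s]$.

For sparse $\beta$, explained variance and related functionals are studied in \cite{CG,FWZ}, with lower bounds that are sharp for $k$ below $\sqrt p$. Bradic, Fan and Zhu \cite{BFZ} consider one coordinate of a dense $\beta$ when a row of $\bO$ is sparse. Cai, Liu and Zhou \cite{CLZ} proved that $s\sqrt{\log(p)/n}$ is the optimal rate for estimating $\bO$ in operator norm. This does not yield a lower bound for $\eta$, which Table~\ref{tab} shows can be estimated faster. We are not aware of an earlier lower bound for $\eta$ that depends on $s$.

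Our upper bounds combine known tools: nodewise regression \cite{MB,Yuan,SZ}, higher-order bias corrections \cite{Robins,KV} and Lepski's method \cite{Lepski}. The main contribution lies in the lower bounds. From \cite{VG} we borrow the idea of aligning $\beta$ with spikes of $\bO$, under a prior tilted by $\det(\bO)^{-n/2}$ so that the posterior is Gaussian. What is new is a prior on \emph{sparse} matrices with nearly the same posterior. It is built by matching moments, a classical device in functional estimation \cite{CL}. The second lower bound uses a truncated second moment, as in \cite{ITV}, for a random graph planted on the support of $\beta$.

\subsection{Notations and Organization}

Throughout, $\varsigma\in(0,1]$ and $M>1$ are fixed. Unless otherwise stated, $n^{1+\varsigma}\le p\le n^2$ and $n$ is larger than some $n_0$. The positive constants $c$, $C$ and $n_0$ depend only on $\varsigma$, $M$ and, where it appears, $\gamma$. The terms $o(1)$ are uniform in all other quantities. We write $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{1\to1}$ for the largest $l_1$ norm of a column. Set $\ell:=\log p$, $\bar r:=\lceil1/\varsigma\rceil$, and
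\[
t:=\frac{k\ell}n\wedge1,\qquad\delta:=s\sqrt{\frac\ell n}\wedge1,\qquad\nu_r:=\frac1{\sqrt n}\Big(\frac pn\Big)^{r/2},\qquad\psi(t,\delta):=\min_{0\le r\le\bar r}\ (\nu_r\vee t\delta^r).
\]
Note that $\nu_1=\sqrt p/n$ and $\nu_{\bar r}\ge1$. The risk $R^*(k,s)$ is non-decreasing in $k$ and $s$. It is also non-decreasing in $p$, because one can append independent covariates.

Section~\ref{sec:upper} presents the estimators and Section~\ref{sec:lower} the lower bounds. Remaining questions are discussed in Section~\ref{sec:disc}. The proofs occupy Sections~\ref{sec:pu} and~\ref{sec:pl}.

\section{Positive results}\label{sec:upper}

\subsection{Preliminary estimators}

Split the sample into blocks numbered $0,\dots,\bar r+1$, each of size $N:=\lfloor n/(\bar r+2)\rfloor$. In this subsection, $(Y,\bX)$ stands for block $0$. By the Lasso at level $\lambda$ we mean a minimizer of $\|Y-\bX\beta'\|_2^2/(2N)+\lambda\|\beta'\|_1$.

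Let $\widehat V:=\|Y\|_2^2/N$. Compute the Lasso at level $10(M\widehat V\ell/N)^{1/2}$, and let $\widehat\beta$ be its projection onto the centered Euclidean ball of radius $(2M\widehat V)^{1/2}$.

For each $j$, regress the $j$-th column of $\bX$ on the others by the Lasso at level $7M(\ell/N)^{1/2}$. Let $\widehat\theta_j\in\mathbb R^p$ have $j$-th coordinate $1$ and, elsewhere, the negatives of the fitted coefficients. Put $\widehat\tau_j^2:=(\|\bX\widehat\theta_j\|_2^2/N)\vee M^{-1}$ and let $\widetilde\bO$ have columns $\widehat\theta_j/\widehat\tau_j^2$. Finally, let $\widehat\bO$ minimize $\|\bO'-\widetilde\bO\|_{1\to1}$ over the convex set $\Xi[M]$.

\subsection{Bias corrections}

Given block $0$, the residuals $z_i:=y_i-\m x_i\widehat\beta$ of the other blocks satisfy
\[
\sigma^2=\E[z_i^2]-\alpha^T\bO\alpha,\qquad\text{where }\alpha:=\E[\m x_i^Tz_i]=\bS(\beta-\widehat\beta).
\]
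We expand $\bO$ around $\widehat\bO$,
\begin{equation}\label{eq:neumann}
\bO=\sum_{j=0}^{r-1}(\bI-\widehat\bO\bS)^j\widehat\bO+(\bI-\widehat\bO\bS)^r\bO,
\end{equation}
and estimate the contribution of each term of the sum without bias. Let $\widehat\alpha_j$ and $\widehat\bS_j$ be the averages of $\m x_i^Tz_i$ and $\m x_i^T\m x_i$ over block $j$. Define $w_0:=\widehat\bO\widehat\alpha_2$ and $w_j:=(\bI-\widehat\bO\widehat\bS_{j+2})w_{j-1}$. For $0\le r\le\bar r$, set
\begin{equation}\label{eq:est}
\widehat\sigma_r^2:=\frac1N\sum_{i\in\text{block }1}z_i^2-\sum_{j=0}^{r-1}\widehat\alpha_1^Tw_j,\qquad\widehat\eta_r:=\Big[0\vee\Big(1-\frac{\widehat\sigma_r^2}{\widehat V}\Big)\Big]\wedge1 .
\end{equation}

\begin{thm}\label{thm:upper}
If $|\beta|_0\le k$, $\sigma>0$ and $\bS\in\Xi[M,s]$, then for $0\le r\le\bar r$,
\[
\E\big[(\widehat\eta_r-\eta)^2\big]\le C\,(\nu_r\vee t\delta^r)^2 .
\]
In particular, $R^*(k,s)\le C\psi^2(t,\delta)$.
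\end{thm}

\begin{rem}
For $r=0$ this is the usual Lasso rate. For $r=1$ and $k=p$ it is the plug-in rate of \cite{VG}, without a condition on $\|\bO\|_{1\to1}$. For $r=1$ and general $k$, it gives the risk $p/n^2$ under the product condition $ks\ell^{3/2}\lesssim\sqrt{np}$.
\end{rem}

\subsection{Adaptation to unknown sparsity}

Only the choice of $r$ depends on $k$ and $s$. Given $u>0$, let $\widehat r$ be the smallest $r\le\bar r$ such that $|\widehat\eta_r-\widehat\eta_j|\le u\nu_j$ for all $r<j\le\bar r$.

\begin{prp}\label{prp:adapt}
Under the assumptions of Theorem~\ref{thm:upper}, $\P\big[|\widehat\eta_{\widehat r}-\eta|>2u\,\psi(t,\delta)\big]\le C/u^2$.
\end{prp}

\section{Minimax lower bounds}\label{sec:lower}

Since $\bI\in\Xi[M,s]$, the lower bound for known covariance \cite[Proposition 2.4]{VG} gives
\begin{equation}\label{eq:known}
R^*(k,s)\ge c\,p/n^2\qquad\text{for }k\ge\sqrt p .
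\end{equation}

\subsection{Dense regime}

\begin{thm}\label{thm:dense}
Let $\ud:=\dfrac{s}{\sqrt n\,\ell^3}\wedge1$. For every $s\ge1$,
\[
c\,\psi^2(1,\ud)\le R^*(p,s)\le C\,\psi^2(1,\delta).
\]
\end{thm}

The two sides differ by at most a power of $\log p$. If $\delta^r\le\nu_r\le\ud^{r-1}$ for some $r\ge1$, both are of order $p^r/n^{r+1}$. If $p\asymp n^{1+\varsigma}$ and $s\asymp n^\theta$ with $0\le\theta\le1/2$, then
\[
\lim_{n\to\infty}\frac{\log R^*(p,s)}{\log n}=-\max_{r\ge0}\ \min\{1-r\varsigma,\ r(1-2\theta)\}.
\]

Here is the idea behind the lower bound. An entry of $\bO$ of size $n^{-1/2}$ cannot be distinguished from zero. If each row has $s$ such entries, at random places and with signs correlated with those of $g_ig_j$, then the matrix acts on the vector $g$ like a dense spike of size $s/\sqrt n$. We choose the law of the entries so that the likelihood of $g$ is essentially the same in the sparse and the dense model. With $r+1$ spikes, two noise levels at distance about $(s/\sqrt n)^r$ then produce conditional laws of $Y$ that agree to order $r$ in $\bX\bX^T/p-\bI$.

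\subsection{Impossibility results}

The next statement contains Theorem~4.5 of \cite{VG}. It does not require $p\le n^2$.

\begin{cor}\label{cor:impossible}
Let $n\to\infty$ with $n^{1+\varsigma}\le k\le p$ and $s\ge\sqrt n\log^3(k\wedge n^2)$. For every $M>1$,
\[
\liminf R^*(k,s)\ge c(\varsigma,M)>0,\qquad\text{and}\qquad\lim_{M\to\infty}c(\varsigma,M)=\frac14 .
\]
\end{cor}

\subsection{Exact rates and sparse regime}

\begin{thm}\label{thm:sharp}
Let $\gamma>0$. Assume that $k\ge\sqrt p$, $s^2\le k\ell\wedge n$ and $(k\wedge n)s\le p^{1-\gamma}$. Then
\[
R^*(k,s)\ge c\,t^2\delta_k^2,\qquad\text{where }\delta_k:=s\sqrt{\frac{\log(ek\ell/s^2)}n}\wedge1 .
\]
\end{thm}

\begin{cor}\label{cor:sharp}
Let $\gamma>0$.
\begin{enumerate}
\item[(i)] If $k\ge\sqrt p\vee p^\gamma(s^2\wedge n)$ and $(k\wedge n)(s\wedge\sqrt n)\le p^{1-\gamma}$, then
\[
R^*(k,s)\asymp\frac p{n^2}+\Big(\frac{k\log p}n\wedge1\Big)^2\Big(\frac{s^2\log p}n\wedge1\Big).
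\]
In particular, if $p\ge n^{3/2+\gamma}$, this formula holds for $k=p$ and every $s$.
\item[(ii)] Let $p=o(n^2)$. Then $R^*(p,s)=O(p/n^2)$ if and only if $s=O\big(\sqrt{p/(n\log p)}\big)$.
\item[(iii)] If $p\ge n^{3/2+\gamma}$, $k\ge n/\log p$ and $s\ge\sqrt n$, then $R^*(k,s)\ge c$.
\end{enumerate}
\end{cor}

\begin{rem}
In the proof of Theorem~\ref{thm:sharp}, $\|\bO\|_{1\to1}$ can be taken arbitrarily close to one. Corollary~\ref{cor:sharp} therefore remains true under the additional $l_1$ constraint used in \cite[Section 4.1]{VG}.
\end{rem}

\section{Discussion and extensions}\label{sec:disc}

\subsection{Logarithmic factors}
For $n^{3/2+\gamma}\le p=o(n^2)$ and arbitrary $\beta$, consistent estimation is possible if and only if $s=o(\sqrt{n/\log p})$. For smaller $p$, we only locate the threshold between $\sqrt{n/\log p}$ and $\sqrt n\log^3p$. A logarithmic gap also remains on the later slopes of the staircase and near its later corners.

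\subsection{Sparse parameters}
For $k<p$, we have shown that Theorem~\ref{thm:upper} is optimal only in the ranges covered by Corollaries~\ref{cor:impossible} and~\ref{cor:sharp}, and we make no claim elsewhere. Also, Proposition~\ref{prp:adapt} holds at a fixed confidence level. For the quadratic risk, adaptation has a logarithmic price even when $\bS$ is known \cite[Proposition 3.1]{VG}. We have not determined this price in our setting.

\section{Proof of the upper bounds}\label{sec:pu}

\subsection{Proof of Theorem \ref{thm:upper}}

Rescaling $Y$ does not change $\widehat\eta_r$, so we assume that $\Var(y_1)=1$.

\begin{lem}\label{lem:prelim}
There is an event $\mathcal A$, depending only on block $0$, such that $\P(\mathcal A^c)\le C/p$ and, on $\mathcal A$,
\[
1/2\le\widehat V\le2,\qquad\|\widehat\beta-\beta\|_2^2\le Ct,\qquad\|\widehat\bO-\bO\|_{op}\le C\delta .
\]
\end{lem}

\begin{proof}
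The first claim is a $\chi^2$ deviation bound. When it holds, $\|\beta\|_2^2\le M\le2M\widehat V$. The projection then does not increase the distance to $\beta$, and $\|\widehat\beta-\beta\|_2\le C$. This proves the second claim if $k\ell>c_1n$, with $c_1$ as in Lemma~\ref{lem:lasso}. Otherwise, it follows from that lemma.

The third claim is trivial if $\delta=1$, so let $\delta<1$ and write $\lambda=7M\sqrt{\ell/N}$. The $j$-th column of $\bO$ is $\theta_j/\tau_j^2$, where $\tau_j^2=1/\bO_{jj}\in[1/M,M]$ is the noise variance in the $j$-th nodewise regression, and $\|\theta_j\|_1\le C\sqrt s$. By Lemma~\ref{lem:lasso}, a $\chi^2$ bound and a union bound, with probability at least $1-C/p$ we have, for all $j$,
\[
\|\widehat\theta_j-\theta_j\|_1\le Cs\lambda,\qquad|\widehat\tau_j^2-\tau_j^2|\le C\lambda+\lambda\|\widehat\theta_j-\theta_j\|_1+\frac{\|\bX(\widehat\theta_j-\theta_j)\|_2^2}N\le C(\lambda+s\lambda^2)\le C\lambda .
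\]
Hence $\|\widetilde\bO-\bO\|_{1\to1}\le Cs\lambda$. Since $\bO\in\Xi[M]$ and $\widehat\bO-\bO$ is symmetric,
$\|\widehat\bO-\bO\|_{op}\le\|\widehat\bO-\bO\|_{1\to1}\le2\|\widetilde\bO-\bO\|_{1\to1}$.
\end{proof}

We now work conditionally on block $0$, on the event $\mathcal A$.

\paragraph{Control of the bias.} The blocks are independent, so $\E[w_j]=(\bI-\widehat\bO\bS)^j\widehat\bO\alpha$. By \eqref{eq:neumann},
\[
\big|\E[\widehat\sigma_r^2]-\sigma^2\big|=\big|\alpha^T(\bI-\widehat\bO\bS)^r\bO\alpha\big|\le M\|\widehat\beta-\beta\|_2^2\big(M\|\widehat\bO-\bO\|_{op}\big)^r\le Ct\delta^r .
\]

\paragraph{Control of the variance.} For a fixed vector $w$, the Gaussian moment formula gives
\[
\Cov(\widehat\alpha_j)=\frac{\E[z_i^2]\bS+\alpha\alpha^T}N\preceq\frac Cn\bI,\qquad\Cov(\widehat\bS_jw)=\frac{(w^T\bS w)\bS+\bS ww^T\bS}N\preceq\frac{C\|w\|_2^2}n\bI .
\]
Let $v_j:=\|\Cov(w_j)\|_{op}$, so that $v_0\le C/n$ and $\E\|w_j\|_2^2\le C+pv_j$. Conditioning on $w_{j-1}$ yields $v_j\le Cv_{j-1}+C(1+pv_{j-1})/n$. By induction, $v_j\le C\nu_j^2$. In the same way,
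\[
\Var(\widehat\alpha_1^Tw_j)\le Cv_j+C(1+pv_j)/n\le C\nu_{j+1}^2 .
\]
The average of the $z_i^2$ has variance at most $C/n$. Thus $\Var(\widehat\sigma_r^2)\le C\nu_r^2$.

\medskip
On $\mathcal A$ we have $|\widehat\eta_r-\eta|\le2|\widehat\sigma_r^2-\sigma^2|+2|\widehat V-1|$, and on $\mathcal A^c$ the error is at most one. Since $\E(\widehat V-1)^2+\P(\mathcal A^c)\le C/n$, the theorem follows.

\subsection{Proof of Proposition \ref{prp:adapt}}

Let $r_*<\bar r$ be the smallest $r$ such that $t\delta^r\le\nu_{r+1}$. For $r<r_*$ we have $t\delta^r\ge t\delta^{r_*-1}>\nu_{r_*}$, and for $r>r_*$ we have $\nu_r\ge\nu_{r_*+1}\ge t\delta^{r_*}$. Therefore
\begin{equation}\label{eq:rstar}
\psi:=\psi(t,\delta)=\nu_{r_*}\vee t\delta^{r_*}\le\nu_{r_*+1}.
\end{equation}
By Theorem~\ref{thm:upper} and Markov's inequality, with probability at least $1-C/u^2$ we have $|\widehat\eta_{r_*}-\eta|\le u\psi/2$ and $|\widehat\eta_j-\eta|\le u\nu_j/2$ for all $j>r_*$. On this event $\widehat r\le r_*$, so that $|\widehat\eta_{\widehat r}-\eta|\le u\nu_{r_*}+u\psi/2\le2u\psi$.

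\section{Proofs of the minimax lower bounds}\label{sec:pl}

We use Le Cam's method in the following form.

\begin{lem}\label{lem:lecam}
Consider two random parameters, and a data set generated from each, on one probability space. Let $\mathcal E$ be an event on which the two data sets coincide, both parameters belong to the class defining $R^*(k,s)$, and their values of $\eta$ differ by at least $\Delta$. Then $R^*(k,s)\ge\Delta^2\P(\mathcal E)/4$.
\end{lem}

Indeed, on $\mathcal E$ the two squared errors of any estimator add up to at least $\Delta^2/2$. Given two priors, the two data sets can be coupled so that they differ with probability equal to the total variation distance between their laws.

\subsection{Proofs of Theorem \ref{thm:dense} and Corollary \ref{cor:impossible}}

Both follow from the next proposition. We write $b^+$ and $b^-$ for the positive and negative parts of $b$.

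\begin{prp}\label{prp:main}
Let $1\le r\le\bar r$ and $s\ge\ell$. Let $a_0,\dots,a_r$ be distinct positive numbers with $\sum_la_l\le(M-1)\ud/4$, and put
\[
b_l:=\frac{(1+a_l)^r}{\prod_{j\ne l}(a_l-a_j)} .
\]
If $\ell/\sqrt n\le\Delta<1/\sum_lb_l^+$, then
\[
R^*(p,s)\ge\frac{\Delta^2}4\Big(1-\frac{C\Delta}{\nu_{r+1}}-o(1)\Big).
\]
\end{prp}

\begin{proof}[Proof of Theorem \ref{thm:dense}]
The upper bound is Theorem~\ref{thm:upper}. Apply \eqref{eq:rstar} to the pair $(1,\ud)$. We have $\ud^{r_*}\le\nu_{r_*+1}$, and $\nu_{r_*}<\ud^{r_*-1}$ if $r_*\ge1$. Hence
\[
\psi(1,\ud)\le\max_{0\le r<\bar r}(\ud^r\wedge\nu_{r+1}).
\]
It remains to prove $R^*(p,s)\ge c(\ud^r\wedge\nu_{r+1})^2$ for each $r$. For $r=0$ this is \eqref{eq:known}. For $r\ge1$, take $a_l=c(l+1)\ud$, so that $\sum_l|b_l|\le C\ud^{-r}$, and $\Delta=c'(\ud^r\wedge\nu_{r+1})$ with $c'$ small. If $s\ge\ell$ and $\Delta\ge\ell/\sqrt n$, Proposition~\ref{prp:main} gives the claim. Otherwise $\ud^r\wedge\nu_{r+1}\le C\ell/\sqrt n\le\nu_1$, and \eqref{eq:known} applies again.
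\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:impossible}]
By monotonicity we may replace both $k$ and $p$ by $k\wedge n^2$. Then $\ud=1$ and $\psi(1,\ud)=1$, so the first claim follows from Theorem~\ref{thm:dense}. For large $M$, take $r=\bar r$, $a_l=l+1$ for $l<r$, and $a_r=(M-1)/8$. Since $\nu_{\bar r+1}\to\infty$, Proposition~\ref{prp:main} gives $\liminf R^*\ge(2\sum_lb_l^+)^{-2}$. As $M\to\infty$, $b_r\to1$ and $b_l\to0$ for $l<r$.
\end{proof}

\subsection{Proof of Proposition \ref{prp:main}}

\subsubsection{General arguments}

Set
\[
L:=\sqrt n\,\ell,\qquad d:=\lceil\ell\rceil,\qquad h:=\frac1{L\sqrt d},\qquad\kappa:=\frac{M\ud\,\ell}{ph},\qquad\omega_j:=\frac{2\kappa}{|j|}e^{-j^2/(2d)}\quad(1\le|j|\le d).
\]
Then $p\kappa\le C\ud\sqrt n\,\ell^{5/2}$, and in particular $\kappa\le1/2$. Sums involving $\omega_j$ run over $1\le|j|\le d$. The first lemma moves an atom from $0$ to $-u$, and compensates by changing only the small weights $\omega_j$.

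\begin{lem}\label{lem:interp}
For $|u|\le\kappa$, there are numbers $c_0(u)\in[1,2]$ and $c_j(u)\in[0,2\omega_j]$, continuous in $u$, such that every smooth function $f$ satisfies
\[
\Big|c_0(u)f(-u)+\sum_{j\ne0}c_j(u)f(j)-f(0)-\sum_j\omega_jf(j)\Big|\le4^{-d}\sup_{[-d,d]}|f^{(2d+1)}| .
\]
\end{lem}

\paragraph{The prior on $\bO$.} For $g=(g_0,\dots,g_r)\in(\mathbb R^p)^{r+1}$, let $\m K:=p^{-1}\sum_la_lg_lg_l^T$. Let $\cG_1$ be the set of $g$ such that $\|g_l\|_\infty^2\le4\ell$ and $\|g_l\|_2^2\le2p$ for all $l$. On $\cG_1$, we have $|\m K_{ij}|\le\kappa h$ and $0\preceq\m K\preceq\frac{M-1}2\bI$.

Define a finite measure $\mu$ on pairs $(g,\m E)$, with $\m E$ a symmetric $p\times p$ matrix, as follows. The variable $g$ is weighted by the standard Gaussian density restricted to $\cG_1$. Given $g$, we set $\m E_{ii}=\m K_{ii}$, and the entries $\m E_{ij}$, $i<j$, are weighted by the product of the measures
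\[
c_0(\m K_{ij}/h)\,\mathrm{Dirac}(0)+\sum_{1\le|q|\le d}c_q(\m K_{ij}/h)\,\mathrm{Dirac}(\m K_{ij}+qh).
\]
Let $\cG$ be the set of pairs such that $\|\m E-\m K\|_{op}\le\ell^{-1/4}$ and every row of $\m E$ has at most $s$ non-zero off-diagonal entries and squared Euclidean norm at most $\ell/(8\sqrt n)$. On $\cG$ we put $\bO:=\bI+\m E$. Its spectrum lies in $[1-\ell^{-1/4},(M+1)/2+\ell^{-1/4}]$, so that $\bS\in\Xi[M,s]$ and $\|\bS\|_{op}\le2$. The prior is the probability measure proportional to
\[
\1_\cG\,\det(\bI+\m E)^{-n/2}\,\mu(dg,d\m E).
\]
The proof of Lemma~\ref{lem:post} shows that $\mu(\cG)>0$.

\paragraph{The two hypotheses.} Both hypotheses use this prior, and they set
\[
\beta_\pm:=\sum_l\Big(\frac{\Delta(1+a_l)b_l^\pm}p\Big)^{1/2}g_l,\qquad\sigma_\pm^2:=1-\Delta\sum_lb_l^\pm .
\]
Let $\m P_\pm$ be the resulting laws of $(Y,\bX)$. They have the same marginal in $\bX$. The $b_l$ have been chosen so that
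\begin{equation}\label{eq:rational}
\sum_lb_l\frac{(1+a_l)x}{1+a_lx}-1=-\frac{(1-x)^{r+1}}{\prod_l(1+a_lx)} .
\end{equation}
Indeed, both sides are bounded at infinity, have the same residues at their simple poles $-1/a_l$, and agree at $0$. Taking $x=1$ gives $\sum_lb_l=1$. Hence $\Delta<1$ and $\sigma_-^2=\sigma_+^2+\Delta>\sigma_+^2>0$.

Write $\m S:=\bX^T\bX$, $\m G:=\bX\bX^T/p$ and $\rho:=100\sqrt{n/p}+\ell/\sqrt n=o(1)$. Define the set of typical designs
\[
\cT:=\Big\{\bX:\ \max_{i,j}|(\m S-n\bI)_{ij}|\le L,\quad\|\m G-\bI\|_{op}\le\rho\Big\}.
\]

\begin{lem}\label{lem:typical}
$\m P_\pm(\bX\notin\cT)=o(1)$.
\end{lem}

\begin{lem}\label{lem:post}
Uniformly over $\bX\in\cT$, the conditional law of $g$ given $\bX$ is within $o(1)$ in total variation of $\bigotimes_l\cN\big(0,(\bI+a_l\m S/p)^{-1}\big)$.
\end{lem}

By Lemma~\ref{lem:post}, for $\bX\in\cT$ the conditional law of $Y$ under $\m P_\pm$ is within $o(1)$ of $\cN(0,\m V_\pm)$, where
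\[
\m V_\pm=\sigma_\pm^2\bI+\Delta\sum_lb_l^\pm(1+a_l)\m G(\bI+a_l\m G)^{-1}.
\]
Since $(1+a)x/(1+ax)$ lies between $x$ and $1$ for $a,x>0$, we have $\|\m V_\pm-\bI\|_{op}\le\rho$. By \eqref{eq:rational},
\[
\|\m V_+-\m V_-\|_F\le\Delta\sqrt n\,\rho^{r+1}\le\frac{C\Delta}{\nu_{r+1}}+C\ell^{r+1}n^{-r/2}.
\]
For covariance matrices this close to $\bI$, Pinsker's inequality bounds the total variation distance between the two Gaussian laws by $C\|\m V_+-\m V_-\|_F$. With Lemma~\ref{lem:typical}, we obtain $\|\m P_+-\m P_-\|_{TV}\le C\Delta/\nu_{r+1}+o(1)$.

It remains to separate the values $\eta_\pm$ of $\eta$. Let $\overline V:=\|Y\|_2^2/n$. The Gaussian approximation above shows that $\overline V=1+o_P(1)$ under $\m P_\pm$. Given the parameters, $n\overline V/\Var(y_1)$ has the $\chi^2(n)$ distribution, so that
\[
1-\eta_\pm=\frac{\sigma_\pm^2}{\overline V}\cdot\frac{\overline V}{\Var(y_1)}=\frac{\sigma_\pm^2}{\overline V}+O_P(n^{-1/2}).
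\]
Couple the two experiments. On the event that the data coincide,
\[
\eta_+-\eta_-=\Delta/\overline V+O_P(n^{-1/2})=\Delta(1+o_P(1)),
\]
because $\Delta\ge\ell/\sqrt n$. Lemma~\ref{lem:lecam} concludes the proof.

\subsubsection{Moving an atom (Proof of Lemma \ref{lem:interp})}

Let $Q(x):=\prod_{|j|\le d}(x-j)$, and let $Q_j(x):=Q(x)/[(x-j)Q'(j)]$ be the Lagrange polynomials of the nodes $-d,\dots,d$. Take $x=-u$. Then $Q_0(x)=\prod_{i=1}^d(1-x^2/i^2)\in[1/2,1]$. As $|Q'(j)|=(d+j)!(d-j)!$, for $j\ne0$ we have
\[
\Big|\frac{Q_j(x)}{Q_0(x)}\Big|=\frac{|x|}{|x-j|}\prod_{i=1}^{|j|}\Big(1-\frac{|j|}{d+i}\Big)\le\omega_j .
\]
Put $c_0(u):=1/Q_0(x)$ and $c_j(u):=\omega_j-Q_j(x)/Q_0(x)$. By the remainder formula for Lagrange interpolation, the quantity to be bounded is
\[
\frac{|f(x)-\sum_{|j|\le d}Q_j(x)f(j)|}{Q_0(x)}=\frac{|x|\,(d!)^2}{(2d+1)!}\,|f^{(2d+1)}(\xi)|
\]
for some $\xi\in[-d,d]$. Finally, $(2d+1)\binom{2d}d\ge4^d$.

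\subsubsection{Typical designs (Proof of Lemma \ref{lem:typical})}

Fix $(g,\m E)$ in the support of the prior. We have $|\m E_{ij}|\le(\kappa+d)h\le C/\sqrt{n\ell}$. The identity $\bS=\bI-\m E+\m E\bS\m E$ and the bound on the rows of $\m E$ give
\[
\max_{i,j}|(\bS-\bI)_{ij}|\le\frac C{\sqrt{n\ell}}+2\cdot\frac\ell{8\sqrt n}\le\frac L{2n}.
\]
By Bernstein's inequality, $\P(|\m S_{ij}-n\bS_{ij}|>L/2)\le2e^{-c\ell^2}$. A union bound then handles the first condition in $\cT$. The second follows from Lemma~\ref{lem:wishart}, since $\|\bS\|_{op}\le2$ and $|\tr(\bS)/p-1|\le\ell/\sqrt n$.

\subsubsection{The posterior distribution (Proof of Lemma \ref{lem:post})}

Fix $\bX\in\cT$. Let $\m Q$ be the probability measure proportional to $e^{-\tr(\m S\m E)/2}\mu(dg,d\m E)$. The determinant in the prior cancels the one in the likelihood, so the posterior is $\m Q$ conditioned on $\cG$. It suffices to prove the Gaussian approximation under $\m Q$, and to show that $\m Q(\cG^c\mid g)=o(1)$ uniformly over $g\in\cG_1$.

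\paragraph{Law of $g$.} Let $H(z):=1+\sum_q\omega_qe^{-zq}\ge1$. For $|z|\le d^{-1/2}$, apply Lemma~\ref{lem:interp} to $f(x)=e^{-zx}$ and to $f(x)=xe^{-zx}$. In both cases the error is at most
\begin{equation}\label{eq:err}
4^{-d}(3d+1)d^{-d}e^{\sqrt d}\le p^{-4}.
\end{equation}
For $i<j$, the number $z=h\m S_{ij}$ satisfies $|z|\le d^{-1/2}$. Integrating $e^{-\m S_{ij}\m E_{ij}}$ over $\m E_{ij}$ therefore gives $e^{-\m S_{ij}\m K_{ij}}H(h\m S_{ij})(1+O(p^{-4}))$. The factors $H(h\m S_{ij})$ do not depend on $g$. Hence the density of $g$ under $\m Q$ is proportional to
\[
(1+O(p^{-2}))\,\1_{\cG_1}(g)\exp\Big(-\frac12\sum_lg_l^T(\bI+a_l\m S/p)g_l\Big).
\]
The Gaussian law in the lemma has covariance at most $\bI$, so it gives probability $1-o(1)$ to $\cG_1$. This proves the approximation under $\m Q$.

\paragraph{Law of the entries.} Fix $g\in\cG_1$ and write $\m E=\m K+h\m D$. The diagonal of $\m D$ is zero. Under $\m Q(\cdot\mid g)$, the entries $\m D_{ij}$, $i<j$, are independent and bounded by $d$. Since $e^{|q|/\sqrt d-q^2/(2d)}\le e^{1-q^2/(4d)}$,
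\[
\sum_q\omega_qe^{|q|/\sqrt d}\le C\kappa\log d,\qquad\sum_q\omega_qq^2e^{|q|/\sqrt d}\le C\kappa d,\qquad\sum_q\omega_qq^4e^{|q|/\sqrt d}\le C\kappa d^2 .
\]
The normalizing constant $H(z)+O(p^{-4})$ is at least $1/2$, whence
\begin{equation}\label{eq:entries}
\m Q(\m E_{ij}\ne0\mid g)\le C\kappa\log d,\qquad\E_{\m Q}[\m D_{ij}^2\mid g]\le C\kappa d .
\end{equation}
Let $\Lambda:=\sum_q\omega_qq^2/H(0)\le C\kappa d$ and $z=h\m S_{ij}$. We use \eqref{eq:err}, the symmetry of $(\omega_q)$, and the bounds $|\sinh x-x|\le|x|^3e^{|x|}$ and $\cosh x-1\le x^2e^{|x|}$, to get
\begin{equation}\label{eq:mean}
\E_{\m Q}[\m D_{ij}\mid g]=\frac{-\sum_q\omega_qq\sinh(zq)+O(p^{-4})}{1+\sum_q\omega_q\cosh(zq)+O(p^{-4})}=-\Lambda z+O(\kappa d^2|z|^3+p^{-4}).
\end{equation}

\paragraph{Control of the rows.} By \eqref{eq:entries}, the expected number of non-zero off-diagonal entries in a row of $\m E$ is at most $Cp\kappa\log d\le Cs\,\ell^{-1/2}\log\ell=o(s)$. By Chernoff's bound, this number exceeds $s$ with probability at most $e^{-2s}\le p^{-2}$.

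The sum $\sum_jh^2\m D_{ij}^2$ has independent terms bounded by $2/(n\ell)$, and its mean is at most
\begin{equation}\label{eq:rowvar}
Cph^2\kappa d=Cp\kappa/L^2\le C\sqrt{\ell/n}.
\end{equation}
It thus exceeds $\ell/(32\sqrt n)$ with probability at most $e^{-c\sqrt n}$. Also $\sum_j\m K_{ij}^2\le M^2\ell^2/p$. Hence all rows satisfy the requirements of $\cG$ with probability $1-o(1)$.

\paragraph{Control of the operator norm.} By \eqref{eq:rowvar} and Lemma~\ref{lem:bernstein}, the distance in operator norm between $h\m D$ and its mean is at most $\ell^{-1/2}$ with probability $1-o(1)$. Let $\m S^\circ$ be the off-diagonal part of $\m S$. By \eqref{eq:mean}, the mean of $h\m D$ is $-h^2\Lambda\m S^\circ$ plus a symmetric remainder with zero diagonal and entries
\[
O\big(\kappa|\m S_{ij}|^3/L^4+p^{-4}\big)=O\big(\kappa\,\m S_{ij}^2/L^3+p^{-4}\big).
\]
On $\cT$ we have $\|\m S^\circ\|_{op}\le\|\m S\|_{op}\le2p$ and $\sum_j\m S_{ij}^2\le\|\m S\|_{op}\m S_{ii}\le4np$. Bounding the remainder by its $\|\cdot\|_{1\to1}$ norm, we find that the mean has operator norm at most
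\[
C\Big(\frac{p\kappa}{L^2}+\frac{np\kappa}{L^3}+p^{-3}\Big)\le C\ell^{-1/2}.
\]
Therefore $\|\m E-\m K\|_{op}\le\ell^{-1/4}$ with probability $1-o(1)$, which completes the proof.

\subsection{Proof of Theorem \ref{thm:sharp}}

\subsubsection{General arguments}

By \eqref{eq:known} we may assume that $t\delta_k\ge\sqrt p/n$. Since $\log(ek\ell/s^2)\le2\ell$, this forces $s\ge\ell^2$. In this proof, $C$ denotes absolute constants and $c_0\le(1\wedge\gamma)/30$ is a sufficiently small constant. The notation is independent of that of the previous subsection. Set
\[
m:=\frac k2\wedge np^{\gamma/2},\qquad u:=\log\Big(\frac{2em\ell}{s^2}\Big)\wedge\frac n{s^2},\qquad\lambda:=c_0\sqrt{\frac un},\qquad a:=c_0\sqrt{\frac\ell n\wedge\frac1m}.
\]
The assumptions imply
\begin{equation}\label{eq:param}
1\le u\le2\ell,\qquad s\lambda\le c_0,\qquad ms\le p^{1-\gamma/2},\qquad\frac{s^2e^u}m\le2e\ell,\qquad a^2ms\lambda\ge c\,t\delta_k .
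\end{equation}
For the last inequality, note that $a^2m\ge c_0^2t/2$, and that $\log(2em\ell/s^2)\ge\gamma\ell/2$ when $m<k/2$.

\paragraph{The two hypotheses.} Let $J$ contain each index in $\{1,\dots,p\}$ independently with probability $m/p$. Let $\m G$ be the $p\times p$ adjacency matrix of a graph on $J$ whose edges are present independently with probability $s/(4m)$. With probability $1-o(1)$, we have $|J|\le2m$, all degrees are at most $s$, and there are at least $ms/10$ edges. If some degree exceeds $s$, put $\bO:=\bI$. Otherwise put
\[
\bO:=\m D^{1/2}(\bI+\lambda\m G)\m D^{1/2},
\]
where $\m D$ is the diagonal part of $(\bI+\lambda\m G)^{-1}$. Then $1\le\m D_{jj}\le(1-c_0)^{-1}$, so that $\bS\in\Xi[M,s]$ for small $c_0$. The matrix $\m A:=\bS-\bI$ has zero diagonal, and
\begin{equation}\label{eq:W}
|\m A_{ij}|\le\m W_{ij},\qquad\text{where }\m W:=\sum_{l\ge1}(\lambda\m G)^l .
\end{equation}
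The matrix $\m W$ is supported on $J\times J$. Its entries are at most $2\lambda$ and its row sums are at most $2s\lambda$.

Let $\m U\in\mathbb R^{n\times p}$ and $\zeta\in\mathbb R^n$ have independent standard normal entries, and let
\[
Y:=a\m U\1_J+\zeta,\qquad\bX:=(\m U+\m Z)/\sqrt2 .
\]
Given $(J,\m G,\m U,\zeta)$, the rows of $\m Z$ are independent, with law $\cN(0,\bI)$ under $\m P_0$ and $\cN(0,\bI+2\m A)$ under $\m P_1$.

Given $(J,\m G)$, the data $(Y,\bX)$ follow model \eqref{eq:model} with $\Var(y_1)=1+a^2|J|$ and $\E[\m x_1^Ty_1]=\alpha:=a\1_J/\sqrt2$. The design covariance is $\bI$ under $\m P_0$ and $\bS$ under $\m P_1$. The regression parameter is $\alpha$ or $\bO\alpha$ respectively. It is supported on $J$, hence $k$-sparse when $|J|\le2m$.

Let $f(x):=x/(2+2x)$. Under $\m P_0$, $\eta=f(a^2|J|)$. Under $\m P_1$, since $\m D_{jj}\ge1$, with probability $1-o(1)$ we have
\[
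\eta=\frac{\alpha^T\bO\alpha}{1+a^2|J|}\ge f(a^2|J|)+\frac{a^2\lambda ms}{20}.
\]
Moreover $f(a^2|J|)=f(a^2m)+O_P(a^2\sqrt m)$, and $a^2\sqrt m\le\sqrt{\ell/n}=o(\sqrt p/n)$. By \eqref{eq:param}, the two values of $\eta$ are separated by $c\,t\delta_k$ with probability $1-o(1)$. In view of Lemma~\ref{lem:lecam}, it remains to prove that the two laws of $(Y,\m U,\m Z)$ are at total variation distance $o(1)$.

\paragraph{Truncated second moment.} Let $\cG_1$ be the event that
\[
|J|\le2m,\qquad\|\m U^T(Y-a\m U\1_J)\|_\infty\le3\sqrt{n\ell},\qquad\|\m U_J\|_{op}^2\le8(n+m),
\]
where $\m U_J$ consists of the columns indexed by $J$. Let $\cG_2$ be the event that all degrees of $\m G$ are at most $s$, and $\cG:=\cG_1\cap\cG_2$. Standard Gaussian bounds give $\P(\cG)=1-o(1)$. The likelihood ratio $d\m P_1/d\m P_0$ of $(Y,\m U,\m Z)$ is at least
\[
\mathbb L:=\int\1_\cG\,\frac{d\cN(0,\bI+2\m A)^{\otimes n}}{d\cN(0,\bI)^{\otimes n}}(\m Z)\ \P(dJ,d\m G\mid Y,\m U).
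\]
The total variation distance is thus at most $\m E_0|\mathbb L-1|$. Since $\m E_0[\mathbb L]=\P(\cG)$, it is enough to show that $\m E_0[\mathbb L^2]\le1+o(1)$. A Gaussian integration gives
\begin{equation}\label{eq:second}
\m E_0[\mathbb L^2]=\E\big[\1_\cG\1_{\cG'}\det(\bI-4\m A\m A')^{-n/2}\big].
\end{equation}
Here primes refer to a copy $(J',\m G')$ of $(J,\m G)$ that is conditionally independent of it given $(Y,\m U)$. As $(Y,\m U)$ does not involve the graph, the conditional law of $\m G'$ given $J'$ and all the other variables is its prior. We integrate over $\m G'$ and then over $J'$, using the following two lemmas.

\begin{lem}\label{lem:graph}
On $\cG_2\cap\{|J'|\le2m\}$, the expectation over $\m G'$ alone satisfies
\[
\E_{\m G'}\big[\1_{\cG_2'}\det(\bI-4\m A\m A')^{-n/2}\big]\le\exp\Big(\kappa\sum_{i\ne j\in J'}\m W_{ij}\Big),\qquad\kappa:=Cn\lambda s\Big(\frac{e^{c_0u}}m+\lambda^2\Big).
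\]
\end{lem}

\begin{lem}\label{lem:support}
Let $q:=2mp^{4c_0-1}$. For every set $T$ of indices, $\P(\{T\subset J\}\cap\cG_1\mid Y,\m U)\le q^{|T|}$.
\end{lem}

By \eqref{eq:param}, $q\le qs\le2p^{4c_0-\gamma/2}<1$. The bound in Lemma~\ref{lem:graph} equals $\prod_{i<j}[1+(e^{2\kappa\m W_{ij}}-1)\1_{i,j\in J'}]$, which is a non-negative combination of the indicators $\1_{T\subset J'}$. By Lemma~\ref{lem:support}, its conditional expectation on $\cG_1'$, given $(Y,\m U,J,\m G)$, is at most
\begin{equation}\label{eq:bern}
\E_\xi\exp\Big(\sum_{j\in J}\xi_jD_j\Big),\qquad D_j:=2\kappa\sum_{i\in J,\ i<j}\m W_{ij}\xi_i,
\end{equation}
where the $\xi_j$ are independent Bernoulli$(q)$ variables. Let $\varrho:=4\kappa s\lambda$. Then $D_j\le\varrho$ and $\sum_jD_j\le\varrho\sum_{j\in J}\xi_j$. From \eqref{eq:param} and $ue^{c_0u}\le e^u$, we get
\[
\varrho=Cc_0^2us^2\Big(\frac{e^{c_0u}}m+\lambda^2\Big)\le Cc_0^2\ell\le c_0\ell,\qquad m\varrho\le C\ell^2s^2p^{\gamma/2}.
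\]
In particular $\theta:=2q\varrho e^{2\varrho}\le1$, and $q\sum_j(e^{2D_j}-1)\le\theta\sum_{j\in J}\xi_j$. By Lemma~\ref{lem:exposure}, on $\cG$ the quantity \eqref{eq:bern} is at most
\[
\Big(\E_\xi\exp\Big(\theta\sum_{j\in J}\xi_j\Big)\Big)^{1/2}\le\exp(2mq\theta)\le\exp\big(C\ell^2p^{10c_0-\gamma/2}\big)=1+o(1).
\]
Together with \eqref{eq:second}, this proves the theorem.

\subsubsection{Integration over the graph (Proof of Lemma \ref{lem:graph})}

All matrices here are indexed by $J'$. Let $\m B$ be the restriction of $\m W$ to $J'\times J'$ with its diagonal set to zero, and put $b:=\sum_{i,j}\m B_{ij}$ and $\m C:=\bI+4\m B$. For a graph $\m H$ on $J'$ with degrees at most $s$, define
\[
\m R:=(\bI-\lambda\m H)^{-1},\qquad\m P:=(\m C^{-1}-\lambda\m H)^{-1},\qquad F(\m H):=-\frac n2\log\det\big(\bI-4\m B(\m R-\bI)\big).
\]
Expanding the logarithm of the determinant into traces of powers and using \eqref{eq:W}, we see that $\det(\bI-4\m A\m A')^{-n/2}\le e^{F(\m G')}$ on $\cG_2'$. The function $F$ vanishes at the empty graph. Since $\bI-4\m B(\m R-\bI)=\m C\m P^{-1}\m R$,
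\[
F(\m H)=\frac n2\big[\log\det\m P-\log\det\m R-\log\det\m C\big].
\]

\paragraph{Effect of one edge.} With $\widetilde{\m R}:=(\bI-\lambda\m C\m H)^{-1}$, we have
\[
\m P=\widetilde{\m R}\m C,\qquad\m N:=\m P-\m R=4\widetilde{\m R}\m B\m R .
\]
The matrices $\m R$, $\widetilde{\m R}$ and $\m P$ have non-negative entries, which increase with $\m H$, and their row and column sums are at most $2$. The entries of $\m R\widetilde{\m R}-\bI=\lambda\m H\m R\widetilde{\m R}+\lambda\m C\m H\widetilde{\m R}$ are at most $C\lambda$, and $\tr\m B=0$. Consequently
\begin{equation}\label{eq:N}
0\le\m N_{ij}\le C\lambda,\qquad\sum_{i,j}\m N_{ij}\le Cb,\qquad\tr\m N=4\tr\big(\m B(\m R\widetilde{\m R}-\bI)\big)\le C\lambda b .
\end{equation}
Let $\varphi(x,y,z):=-\log[(1-\lambda x)^2-\lambda^2yz]$. By the determinant formula for a rank-two update, adding the edge $e=\{i,j\}$ increases $F$ by
\[
D_e=\frac n2\big[\varphi(\m P_{ij},\m P_{ii},\m P_{jj})-\varphi(\m R_{ij},\m R_{ii},\m R_{jj})\big].
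\]
On $[0,2]^3$, we have $0\le\partial_x\varphi\le C\lambda$ and $0\le\partial_y\varphi,\partial_z\varphi\le C\lambda^2$. Hence
\[
0\le D_e\le Cn\lambda\m N_{ij}+Cn\lambda^2(\m N_{ii}+\m N_{jj}).
\]
By \eqref{eq:N}, the first term is at most $Cc_0^2u\le c_0u$ and the second is at most $Cn\lambda^3\le1$. It follows that
\begin{equation}\label{eq:incr}
\exp(D_e)-1\le Ce^{c_0u}n\lambda\m N_{ij}+Cn\lambda^2(\m N_{ii}+\m N_{jj}).
\end{equation}

\paragraph{Exposing the edges.} Start from the empty graph and examine the pairs $e$ in a fixed order. Add $e$ if it is an edge of $\m G'$ and if the degrees then remain at most $s$. Let $D_e$ be the increment above, computed at the current graph, with $D_e:=0$ if adding $e$ would violate the degree bound. The final graph $\m H$ satisfies $F(\m H)=\sum_e\m G'_eD_e$, and it equals $\m G'$ on $\cG_2'$.

By monotonicity, \eqref{eq:incr} holds for every $e$ with the matrix $\m N$ of the final graph. Using \eqref{eq:N} and $|J'|\le2m$, we obtain the deterministic bound
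\[
\frac s{4m}\sum_e(\exp(D_e)-1)\le C\frac sm\big(e^{c_0u}n\lambda b+mn\lambda^3b\big)\le\kappa b .
\]
Lemma~\ref{lem:exposure} now gives $\E_{\m G'}[e^{F(\m H)}]\le e^{\kappa b}$.

\subsubsection{The posterior of the support (Proof of Lemma \ref{lem:support})}

Fix $(Y,\m U)$ and let $\pi$ be the posterior distribution of $J$. Consider a set $J\supset T$ for which $\cG_1$ holds, and write $\zeta=Y-a\m U\1_J$. Since $m\le p/2$,
\begin{align*}
\frac{\pi(J)}{\pi(J\setminus T)}&=\Big(\frac m{p-m}\Big)^{|T|}\exp\Big(a\zeta^T\m U\1_T+\frac{a^2}2\|\m U\1_T\|_2^2\Big)\\
&\le\Big[\frac{2m}p\exp\big(3a\sqrt{n\ell}+4a^2(n+m)\big)\Big]^{|T|}\le q^{|T|}.
\end{align*}
The map $J\mapsto J\setminus T$ is injective on sets containing $T$, so summing over $J$ gives the result.

\subsection{Proof of Corollary \ref{cor:sharp}}

(i) The upper bound is Theorem~\ref{thm:upper} with $r=1$. For the lower bound, combine \eqref{eq:known} with Theorem~\ref{thm:sharp} applied to $s'=s\wedge\lfloor\sqrt n\rfloor$, for which $\log(ek\ell/s'^2)\ge\gamma\ell$. If $p\ge n^{3/2+\gamma}$, then $n^{3/2}\le p^{1-\gamma/2}$, so the conditions hold for $k=p$ with $\gamma/2$ in place of $\gamma$.

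(ii) Sufficiency follows from Theorem~\ref{thm:upper}. For necessity, apply (i) with $k=p$, $\gamma=\varsigma/4$ and $s\wedge\lfloor\sqrt{p/n}\rfloor$ in place of $s$. This gives
\[
\frac{n^2}pR^*(p,s)\ge c\min\Big\{\frac{n^2}p,\ \ell,\ \frac{s^2n\ell}p\Big\},
\]
and the first two terms of the minimum tend to infinity.

(iii) By monotonicity, we may replace $(p,k,s)$ by $p'=p\wedge\lfloor n^{7/4}\rfloor$, $k'=\lceil n/\log p\rceil$ and $s'=\lfloor\sqrt n/2\rfloor$. Then $k'\ge\sqrt{p'}$ and $\log p'\ge\frac34\log p$. Also $k's'\le n^{3/2}\le p'^{\,1-\gamma'}$ with $\gamma'=(\gamma\wedge\frac15)/2$. Theorem~\ref{thm:sharp} applies, with $t\ge3/4$ and $\delta_{k'}\ge1/3$.

\appendix
\section{Auxiliary lemmas}

\begin{lem}[Lasso \cite{BRT,RWY}]\label{lem:lasso}
There is $c_1>0$ with the following property. Consider $N$ observations from \eqref{eq:model}, with at most $p$ covariates, $\bS\in\Xi[M]$, $|\beta|_0\le k$ and $k\ell\le c_1n$. With probability at least $1-C/p^2$, for all $\lambda\ge7\sigma\sqrt{M\ell/N}$, we have $\|\bX^T\epsilon\|_\infty\le N\lambda/2$, and the error $w$ of any Lasso solution at level $\lambda$ satisfies
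\[
\|w\|_1\le Ck\lambda,\qquad\|w\|_2^2+\|\bX w\|_2^2/N\le Ck\lambda^2 .
\]
\end{lem}

\begin{proof}
The bound on $\bX^T\epsilon$ is a Gaussian union bound. If $J$ is the support of $\beta$, it implies $\|\bX w\|_2^2/N\le3\lambda\|w_J\|_1-\lambda\|w_{J^c}\|_1$. In particular, $\|w\|_1\le4\sqrt k\|w\|_2$. By \cite[Theorem 1]{RWY}, with probability at least $1-Ce^{-cN}$, every vector $w$ satisfies $\|\bX w\|_2/\sqrt N\ge\|\bS^{1/2}w\|_2/4-9\sqrt{M\ell/N}\|w\|_1$. For small $c_1$, this yields $c\|w\|_2^2\le\|\bX w\|_2^2/N\le3\lambda\sqrt k\|w\|_2$.
\end{proof}

\begin{lem}[{\cite[Lemma 6.1]{VG}}]\label{lem:wishart}
Let $\bX$ have $n\ge20$ independent $\cN(0,\bS)$ rows in $\mathbb R^p$. With probability at least $1-2e^{-n}$, $\|\bX\bX^T-\tr(\bS)\bI\|_{op}\le25\|\bS\|_{op}(\sqrt{np}+n)$.
\end{lem}

\begin{lem}[{Matrix Bernstein inequality \cite[Theorem 6.1.1]{Tropp}}]\label{lem:bernstein}
Let $\m Z$ be a symmetric $p\times p$ matrix with zero diagonal, whose entries above the diagonal are independent, centered and bounded by $B$. If $\max_i\sum_j\E[\m Z_{ij}^2]\le v$, then for $x>0$,
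\[
\P(\|\m Z\|_{op}\ge x)\le2p\exp\Big(-\frac{x^2}{2v+2Bx/3}\Big).
\]
\end{lem}

\begin{lem}\label{lem:exposure}
Let $(\xi_j)$ be finitely many independent Bernoulli$(q)$ variables, and let $D_j\ge0$ be a function of $\xi_1,\dots,\xi_{j-1}$. Then
\[
\E\,e^{\sum_j\xi_jD_j-q\sum_j(e^{D_j}-1)}\le1,\qquad\E\,e^{\sum_j\xi_jD_j}\le\Big(\E\,e^{q\sum_j(e^{2D_j}-1)}\Big)^{1/2}.
\]
\end{lem}

\begin{proof}
For the first inequality, condition successively and use $1+x\le e^x$. For the second, apply the first to $(2D_j)$ and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BRT} P. Bickel, Y. Ritov and A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 2009.
\bibitem{BFZ} J. Bradic, J. Fan and Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. \emph{Ann. Statist.} 50, 2022.
\bibitem{CG} T. Cai and Z. Guo. Semisupervised inference for explained variance in high dimensional linear regression and its applications. \emph{J. R. Stat. Soc. B} 82, 2020.
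\bibitem{CLZ} T. Cai, W. Liu and H. Zhou. Estimating sparse precision matrix: optimal rates of convergence and adaptive estimation. \emph{Ann. Statist.} 44, 2016.
\bibitem{CL} T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 2011.
\bibitem{CLM} X. Chen, L. Liu and R. Mukherjee. Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103, 2024.
\bibitem{Dicker} L. Dicker. Variance estimation in high-dimensional linear models. \emph{Biometrika} 101, 2014.
\bibitem{FWZ} J. Fan, H. Weng and Y. Zhou. Optimal estimation of functionals of high-dimensional mean and covariance matrix. arXiv:1908.07460, 2019.
\bibitem{ITV} Y. Ingster, A. Tsybakov and N. Verzelen. Detection boundary in sparse regression. \emph{Electron. J. Stat.} 4, 2010.
\bibitem{KV} W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. \emph{NeurIPS}, 2018. arXiv:1805.01626.
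\bibitem{Lepski} O. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem{Lu} J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875, 2026.
\bibitem{MB} N. Meinshausen and P. B\"uhlmann. High-dimensional graphs and variable selection with the Lasso. \emph{Ann. Statist.} 34, 2006.
\bibitem{RWY} G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. \emph{J. Mach. Learn. Res.} 11, 2010.
\bibitem{Robins} J. Robins, L. Li, E. Tchetgen Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2, 2008.
\bibitem{SZ} T. Sun and C.-H. Zhang. Sparse matrix inversion with scaled Lasso. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
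\bibitem{VG} N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. \emph{Bernoulli} 24(4B), 3683--3710, 2018. Statements are numbered as in arXiv:1602.08006.
\bibitem{Yuan} M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. \emph{J. Mach. Learn. Res.} 11, 2010.
\end{thebibliography}

\end{document}
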